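# THE LAST ITERATE OF CLIPPED SGD MAKES THE GRADIENT SMALL AT THE MINIMAX RATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how many stochastic gradients are needed to reach $\|\nabla f\|\le\varepsilon$ on a convex $L$-smooth objective, starting within distance $R$ of a minimizer. Let the noise have $\alpha$-th moment at most $\sigma^\alpha$ for some $\alpha\in(1,2]$, and put $q=\alpha/(\alpha-1)$. Up to constant factors, the answer is

$$\sqrt{LR/\varepsilon}+(\sigma/\varepsilon)^q\ln^{1+q/2}(LR/\varepsilon).$$

The second term dominates as $\varepsilon\to0$. It is attained with high probability by the last iterate of clipped stochastic gradient descent (Clipped-SGD), run with a constant clipping level and a stepsize that is halved at regular intervals. The result is new already for finite variance. There the power of the logarithm was known to lie between one and three, and we prove that it equals two.

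## 1 INTRODUCTION

A typical training run clips its stochastic gradients, decays its stepsize, and keeps the final point. Chezhegov et al. (2026) gave the first high-probability analysis of this procedure for smooth convex objectives under heavy-tailed noise. The optimal last-iterate rates for function values have since been found (Liu, 2026; Jiang et al., 2026; Peng et al., 2026).

The argument of Chezhegov et al. also tracks a second quantity, the gradient norm of the last iterate, whose decay determines their clipping level. Unlike the function gap, this quantity can be estimated from the oracle, so it can certify the result of a run. It is also a natural criterion for the last iterate: the gradient norm is not convex, so Jensen's inequality does not control it at an averaged point.

Function-value bounds give at best half of the correct exponent for the gradient norm. Moreover, the best rate achievable by an arbitrary method has been unknown even under finite variance. Foster et al. (2019) placed the noise term of the complexity between $\sigma^2\varepsilon^{-2}\ln(LR/\varepsilon)$ and $\sigma^2\varepsilon^{-2}\ln^3(LR/\varepsilon)$.

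**Contributions.** We settle both the rate of Clipped-SGD and the minimax rate.

- **Optimal last-iterate guarantee.** At any fixed confidence level, $K$ iterations of Clipped-SGD give a gradient norm with leading term
$$\mathcal O\Big(\sigma\sqrt{\ln K}\,\big(\tfrac{\ln K}{K}\big)^{(\alpha-1)/\alpha}\Big),$$
see Theorem 1. The method uses no regularization, averaging, momentum or minibatches.

- **A matching lower bound for all methods.** No stochastic first-order method, even a randomized one, improves this rate by more than a constant factor (Theorem 2). This is our main technical result.

- **The full oracle complexity.** An accelerated method attains the optimal deterministic and noise terms together (Theorem 3 and Corollary 2). Our bounds also determine how the noise term depends on the failure probability, up to doubly logarithmic factors.

## 2 NOTATION AND PROBLEM SETUP

**Notation.** Norms are Euclidean, and $\mathrm{clip}(g,\lambda)$ is the projection of $g$ onto the ball of radius $\lambda$ about the origin. For accuracy $\varepsilon$ and failure probability $\delta\in(0,1/2]$ we write

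$$q=\frac{\alpha}{\alpha-1},\qquad \Lambda=\ln\frac{LR}{\varepsilon},\qquad \ell=\ln\frac1\delta .$$

We assume that $LR/\varepsilon$ exceeds a large absolute constant. Constants hidden in $\mathcal O$, $\Omega$ and $\Theta$ depend only on $\alpha$ unless stated otherwise.

**Problem.** Given $x_0\in\mathbb R^d$, we seek $\hat x$ with $\|\nabla f(\hat x)\|\le\varepsilon$ under the following conditions.

**Assumption 1** (Convexity). *The function $f:\mathbb R^d\to\mathbb R$ is differentiable and convex.*

**Assumption 2** (Initial distance). *Some minimizer $x^*$ of $f$ satisfies $\|x_0-x^*\|\le R$.*

**Assumption 3** (Smoothness). *The gradient $\nabla f$ is $L$-Lipschitz.*

**Assumption 4** (Stochastic oracle). *A call at $x$ returns $\nabla f(x,\xi)$ for a fresh independent sample $\xi$, where*

$$\mathbb E[\nabla f(x,\xi)]=\nabla f(x),\qquad \mathbb E\|\nabla f(x,\xi)-\nabla f(x)\|^\alpha\le\sigma^\alpha,\qquad \alpha\in(1,2].$$

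Clipped-SGD is the recursion $x_{k+1}=x_k-\gamma_k\,\mathrm{clip}(\nabla f(x_k,\xi_k),\lambda)$.

**Oracle complexity.** A *method* knows $L,R,\sigma,\alpha$ and chooses its queries and its output as measurable functions of earlier replies. A *randomized method* may also use an independent random seed.

Let $N_\delta(\varepsilon)$ be the least $N$ such that, in every dimension, some method with $N$ calls achieves $\mathbb P\{\|\nabla f(\hat x)\|\le\varepsilon\}\ge1-\delta$ on all instances of Assumptions 1–4. Define $N_{\mathbb E}(\varepsilon)$ in the same way for the requirement $\mathbb E\|\nabla f(\hat x)\|\le\varepsilon$.

## 3 RELATED WORKS

**In-expectation bounds.** With exact gradients, the complexity is $\Theta(\sqrt{LR/\varepsilon})$ (Nemirovsky, 1992; Kim & Fessler, 2021; Lan et al., 2023). Under finite variance, Allen-Zhu (2018) obtained $\widetilde{\mathcal O}(\varepsilon^{-2})$ by recursive regularization.

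The work closest to ours is that of Foster et al. (2019). They proved the upper bound $\mathcal O(\sqrt{LR/\varepsilon}\,\Lambda+\sigma^2\varepsilon^{-2}\Lambda^3)$ and derived the lower bound $\Omega(\sigma^2\varepsilon^{-2}\Lambda)$ from noisy binary search. Chen & Luo (2024) obtained the same $\Lambda^3$ noise term for convex-concave problems. We know of no earlier improvement of either power of $\Lambda$.

**High-probability bounds.** Clipping gives logarithmic dependence on $1/\delta$ under heavy tails (Gorbunov et al., 2020; Sadiev et al., 2023; Nguyen et al., 2023). For the function gap of the last iterate, Chezhegov et al. (2026) proved the rate $\widetilde{\mathcal O}(K^{-2/(3q)})$. Liu (2026) and Jiang et al. (2026) reached $\mathcal O(K^{-1/q})$ with a known horizon, and Peng et al. (2026) found the optimal time-uniform exponent. Table 1 converts the first two rates through $\|\nabla f\|^2\le2L(f-f^*)$.

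Geometric step decay has been analyzed for other criteria and problem classes, for example for the excess risk in least squares (Ge et al., 2019).

## 4 MAIN RESULTS

We start with the guarantee for Clipped-SGD and then show that it cannot be improved.

**Theorem 1.** *Let Assumptions 1–4 hold. Fix integers $n,J\ge1$, put $K=nJ$ and $T=\sqrt J+\ell$, and choose*

$$\lambda=\max\Big\{4LR,\ \sigma\Big(\frac{n\sqrt J}{T}\Big)^{1/\alpha}\Big\},\qquad \gamma_k=\frac{R}{40\lambda T}\,2^{-\lfloor k/n\rfloor}.$$

*With probability at least $1-\delta$, the last iterate of Clipped-SGD satisfies*

$$\|\nabla f(x_K)\|\le\frac{LR}{2^J}+\frac{228\,LRJT}{K}+57\sigma\sqrt J\Big(\frac{J+\ell\sqrt J}{K}\Big)^{1/q}.\tag{1}$$

**Corollary 1.** Clipped-SGD reaches $\|\nabla f(x_K)\|\le\varepsilon$ with probability at least $1-\delta$ for

$$K=\mathcal O\Big(\frac{LR}{\varepsilon}\Lambda(\sqrt\Lambda+\ell)+\Big(\frac\sigma\varepsilon\Big)^q\Lambda^{q/2}\big(\Lambda+\ell\sqrt\Lambda\big)\Big).$$

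*Proof.* Take $J=\lceil\log_2(3LR/\varepsilon)\rceil$ and the least $n$ for which each term of (1) is at most $\varepsilon/3$. $\square$

**Theorem 2.** *There are $c,C>0$, depending only on $\alpha$, such that*

$$N_\delta(\varepsilon)\ge c\Big(\frac\sigma\varepsilon\Big)^q\Lambda^{1+q/2}.\tag{2}$$

*If $\sigma\ge C\varepsilon$, then also*

$$N_\delta(\varepsilon)\ge c\Big(\frac\sigma\varepsilon\Big)^q\,\ell\,\Big(1+\frac{\Lambda}{\ln(2+\ell/\Lambda)}\Big)^{q/2}.\tag{3}$$

*Both bounds hold for randomized methods as well.*

Thus, for fixed $L,R,\delta$ and $\sigma>0$, the last iterate of Clipped-SGD is minimax optimal up to a constant factor as $\varepsilon\to0$.

Table 1: Noise term in the number of calls needed for $\|\nabla f\|\le\varepsilon$, in expectation or at fixed confidence.

| Reference | Method | Noise | Calls |
|---|---|---|---|
| Chezhegov et al. (2026) | Clipped-SGD, last iterate | $\alpha\in(1,2]$ | $\widetilde{\mathcal O}(\varepsilon^{-3q})$ |
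| Liu (2026); Jiang et al. (2026) | Clipped-SGD, last iterate | $\alpha\in(1,2]$ | $\mathcal O((LR\sigma/\varepsilon^2)^q)$ |
| Allen-Zhu (2018); Foster et al. (2019) | Recursive regularization | $\alpha=2$ | $\mathcal O((\sigma/\varepsilon)^2\Lambda^3)$ |
| Foster et al. (2019) | Any | $\alpha=2$ | $\Omega((\sigma/\varepsilon)^2\Lambda)$ |
| **This work** | Clipped-SGD, last iterate | $\alpha\in(1,2]$ | $\mathcal O((\sigma/\varepsilon)^q\Lambda^{1+q/2})$ |
| **This work** | Any | $\alpha\in(1,2]$ | $\Omega((\sigma/\varepsilon)^q\Lambda^{1+q/2})$ |

### 4.1 PROOF SKETCH AND TECHNICAL NOVELTIES

**Stage errors add in squares.** We compare each constant-stepsize stage with exact gradient descent from the same starting point. The discrepancy at the end of a stage enters the *squared* gradient norm of the next stage additively (Lemma 3). Each of the $J=\Theta(\Lambda)$ stages therefore needs accuracy only $\varepsilon/\sqrt J$, which costs $(\sigma\sqrt J/\varepsilon)^q$ samples.

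**A convex function that contains a decision tree.** The hard instance is built on a binary tree of depth $m=\Theta(\Lambda)$. Each node has a hidden direction along which the slope is about $\eta=12\varepsilon/\sqrt m$. Moving along this direction activates child $1$. Skipping it activates child $0$ and leaves order $\eta^2$ in the squared gradient norm.

The two subtrees have independent directions, so repairing a skipped node wastes all the work done below it. The switches are not convex. However, shrinking the length scale by a constant factor at each depth makes the whole function convex (Lemmas 4 and 5).

**A binary counter that allocates the noise.** The oracle can hide a single slope for $(\sigma/\eta)^q$ calls. But a method that skips many nodes exposes up to $m$ slopes at once. Hiding these equally lasts only about $(\sigma/\varepsilon)^q$ calls, which recovers the known single logarithm.

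To get past this, we label the nodes by dyadic intervals of a progress axis. At every query, the exposed nodes that could advance progress have total squared slope $\mathcal O(\eta^2)$ *for each interval length* (Lemma 6). The oracle spends most of its noise on the long intervals. Progress then grows at rate $\mathcal O((\eta/\sigma)^q)$, while a small gradient requires progress $m/2$.

### 4.2 THE FULL ORACLE COMPLEXITY

The deterministic term in Corollary 1 is not accelerated. Replacing each stage by an inexact proximal step removes this loss.

**Theorem 3.** *Let Assumptions 1–4 hold. Put $\nu=1$ if $\alpha<2$ and $\nu=\ln\Lambda$ if $\alpha=2$. There is a method that makes*

$$\mathcal O\Big(\ell\sqrt{\frac{LR}{\varepsilon}}+\Big(\frac\sigma\varepsilon\Big)^q\Lambda^{q/2}(\Lambda+\nu\ell)\Big)$$

*calls and satisfies both $\mathbb P\{\|\nabla f(\hat x)\|\le\varepsilon\}\ge1-\delta$ and $\mathbb E\|\nabla f(\hat x)\|\le\varepsilon$.*

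**Corollary 2.** Both $N_{\mathbb E}(\varepsilon)$ and, for each fixed $\delta\in(0,1/2]$, $N_\delta(\varepsilon)$ are

$$\Theta\Big(\sqrt{\frac{LR}{\varepsilon}}+\Big(\frac\sigma\varepsilon\Big)^q\ln^{1+q/2}\frac{LR}{\varepsilon}\Big).$$

*Proof.* Theorem 3 gives the upper bounds. The exact gradient oracle satisfies Assumption 4, and with it every method needs $\Omega(\sqrt{LR/\varepsilon})$ calls on convex quadratics (Nemirovsky, 1992). The second term is (2). It applies in expectation because Markov's inequality gives $N_{\mathbb E}(\varepsilon)\ge N_{1/2}(2\varepsilon)$. $\square$

**Remark 1.** The noise terms in Theorems 2 and 3 match up to constants whenever $\ell\le\Lambda/\nu$. For $\sigma\ge C\varepsilon$ and arbitrary $\delta$, they differ by at most the doubly logarithmic factor $\mathcal O(\nu\ln^{q/2}(2+\ell/\Lambda))$.

**Remark 2.** The noise term of Corollary 2 is also optimal for monotone Lipschitz equations, which include the convex-concave problems of Chen & Luo (2024). See the end of Appendix B.5.

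## 5 CONCLUSION

Making the gradient small in stochastic convex optimization costs a factor $\ln^{1+q/2}(LR/\varepsilon)$ more samples than estimating one gradient to accuracy $\varepsilon$. The last iterate of Clipped-SGD with step decay attains this cost.

**Limitations and future work.** Our schedules use the horizon and the problem parameters. For $\ell\gg\sqrt\Lambda$, the bound for Clipped-SGD does not match the lower bound, and for very small $\delta$ the gap of Remark 1 remains. The hard instance is high-dimensional and has rare, large, state-dependent errors. We do not determine the power of the logarithm for additive Gaussian noise.

# A APPENDIX

## A.1 TECHNICAL DETAILS

We use three classical facts.

- Under Assumptions 1 and 3 and for $0<\gamma\le1/L$, the map $x\mapsto x-\gamma\nabla f(x)$ is nonexpansive, and
$$f(x)\ge f(y)+\langle\nabla f(y),x-y\rangle+\tfrac\gamma2\|\nabla f(x)-\nabla f(y)\|^2.\tag{4}$$
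- (Ville) A nonnegative supermartingale started at $1$ ever reaches $a$ with probability at most $1/a$.
- (von Bahr–Esseen) Real martingale differences satisfy $\mathbb E|\sum_t X_t|^\alpha\le2\sum_t\mathbb E|X_t|^\alpha$.

The next lemma is a standard estimate; compare Sadiev et al. (2023, Lemma 5.1).

**Lemma 1** (Clipping error). *Let $\|\nabla f(x)\|\le\lambda/2$ and $\theta=\mathrm{clip}(\nabla f(x,\xi),\lambda)-\nabla f(x)$. Then*

$$\|\theta\|\le\tfrac32\lambda,\qquad \mathbb E\|\theta\|^2\le\tfrac32\lambda^{2-\alpha}\sigma^\alpha,\qquad\|\mathbb E\theta\|\le2\lambda^{1-\alpha}\sigma^\alpha.$$

*Proof.* Let $\zeta=\nabla f(x,\xi)-\nabla f(x)$. Clipping projects onto a ball containing $\nabla f(x)$, so $\|\theta\|\le\min\{\|\zeta\|,3\lambda/2\}$. This gives the first two bounds. The third follows from $\mathbb E\zeta=0$ and $\|\theta-\zeta\|\le\|\zeta\|\mathbf 1\{\|\zeta\|>\lambda/2\}\le(2/\lambda)^{\alpha-1}\|\zeta\|^\alpha$. $\square$

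**Lemma 2** (Sum of squares). *Let $X_0,\dots,X_{J-1}\ge0$ be adapted, with $\mathbb P\{X_j>t\mid\text{past}\}\le e^{-t}$ for $t\ge0$. Put $T=\sqrt J+\ell$. Then $\sum_jX_j^2\le20T^2$ with probability at least $1-\delta$.*

*Proof.* Let $Y_j=\min\{X_j,2T\}^2/(4T)$, so that $Y_j\le X_j/2$. Since $e^y\le1+ye^y$,

$$\mathbb E[e^{Y_j}\mid\text{past}]\le1+\frac1{4T}\int_0^\infty x^2e^{x/2}e^{-x}\,dx=1+\frac4T.$$

As $J\le T^2$, Markov's inequality gives $\mathbb P\{\sum_jY_j>5T\}\le e^{-T}\le\delta/e$. Also $\mathbb P\{\max_jX_j>2T\}\le Je^{-2T}\le\delta/e^2$. Outside these two events, $\sum_jX_j^2=4T\sum_jY_j\le20T^2$. $\square$

# B MISSING PROOFS

## B.1 DESCENT LEMMA

The following is a discrete form of Brezis' regularizing estimate for gradient flows; see Ambrosio et al. (2008) for its squared version in continuous time.

**Lemma 3.** *Let Assumptions 1 and 3 hold. Suppose that $z$ is obtained from $c$ in one of two ways:*

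*(a) by $n$ gradient steps of size $\gamma\le1/L$, with $\tau=n\gamma$;*

*(b) by a proximal step, $z=c-\tau\nabla f(z)$.*

*Then, for every $u\in\mathbb R^d$,*

$$\|\nabla f(z)\|^2\le\|\nabla f(u)\|^2+\|c-u\|^2/\tau^2.$$

*Proof.* (a) Let $y_0=c,\dots,y_n=z$ be the iterates and $g_t=\nabla f(y_t)$. By nonexpansiveness, $\|g_t\|$ is nonincreasing. By (4), $f(y_t)\ge f(y_{t+1})+\frac\gamma2(\|g_t\|^2+\|g_{t+1}\|^2)$. Hence, for $t<n$,

$$f(y_t)-\tfrac\gamma2\|g_t\|^2\ge f(z)+\gamma\big(n-t-\tfrac12\big)\|g_n\|^2.$$

Convexity gives $\|y_{t+1}-u\|^2\le\|y_t-u\|^2-2\gamma\big(f(y_t)-\frac\gamma2\|g_t\|^2-f(u)\big)$. Summing over $t<n$,

$$\|z-u\|^2+2\tau(f(z)-f(u))+\tau^2\|g_n\|^2\le\|c-u\|^2.$$

Since $f(z)-f(u)\ge\langle\nabla f(u),z-u\rangle$, the first two terms sum to at least $-\tau^2\|\nabla f(u)\|^2$.

(b) Let $g=\nabla f(z)$ and $g'=\nabla f(u)$. Monotonicity, $\langle g-g',z-u\rangle\ge0$, gives

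$$2\langle g-g',g\rangle\le2\langle g-g',(c-u)/\tau\rangle\le\|g-g'\|^2+\|c-u\|^2/\tau^2.$$

The left side equals $\|g\|^2-\|g'\|^2+\|g-g'\|^2$. $\square$

## B.2 PROOF OF THEOREM 1

Put $\rho=T/\sqrt J$ and $S=20\lambda T$. Then $\sigma^\alpha\le\lambda^\alpha\rho/n$ and $\gamma:=\gamma_0=R/(2S)\le1/L$.

We analyze a modified process that takes an exact gradient step whenever $\|x_k-x^*\|>2R$. Write it as $x_{k+1}=x_k-\gamma_k(\nabla f(x_k)+\theta_k)$. Inside the ball, $\|\nabla f(x_k)\|\le2LR\le\lambda/2$. So at every step Lemma 1 gives, conditionally on the past,

$$\|\theta_k\|\le\tfrac32\lambda,\qquad\mathbb E\|\theta_k\|^2\le\tfrac32\lambda^2\rho/n,\qquad\|\mathbb E\theta_k\|\le2\lambda\rho/n.\tag{5}$$

**One stage.** For $0\le j<J$, let $y^j_0,\dots,y^j_n$ be exact gradient descent from $x_{jn}$ with stepsize $2^{-j}\gamma$. Define

$$w_t=2^j(x_{jn+t}-y^j_t)/\gamma,\qquad E_j=\max_{t\le n}\|w_t\|.$$

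By nonexpansiveness, $w_{t+1}=\tilde w_t-\theta_{jn+t}$, where $\tilde w_t$ is determined by the past and $\|\tilde w_t\|\le\|w_t\|$.

Following Pinelis (1994), consider $H(w)=\cosh(\|w\|/(3\lambda))$. It satisfies $\|\nabla H\|\le H/(3\lambda)$ and $\|\nabla^2H\|\le H/(3\lambda)^2$. Moreover, $H(w+v)\le e^{1/2}H(w)$ for $\|v\|\le3\lambda/2$. Taylor's formula and (5) give

$$\mathbb E[H(w_{t+1})\mid\text{past}]\le H(\tilde w_t)\Big(1+\frac{2\rho}{3n}+\frac{e^{1/2}\rho}{12n}\Big)\le e^{\rho/n}H(w_t).$$

Apply Ville's inequality to $e^{-\rho t/n}H(w_t)$. It shows that $X_j=(E_j/(3\lambda)-\rho-\ln2)_+$ satisfies the hypothesis of Lemma 2. Hence, with probability at least $1-\delta$,

$$\Big(\sum_jE_j^2\Big)^{1/2}\le3\lambda\big(T+\sqrt J\ln2+\sqrt{20}\,T\big)\le S.\tag{6}$$

**The modification is inactive.** Exact gradient steps do not increase the distance to $x^*$. On the event (6), every iterate therefore satisfies

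$$\|x_k-x^*\|\le R+\gamma\sum_j2^{-j}E_j\le R+2\gamma S=2R.$$

So on this event the modified process coincides with Clipped-SGD.

**Final bound.** Apply Lemma 3(a) with $u=x^*$ in stage $0$, and with $u=y_n^{j-1}$ in stage $j\ge1$. In the latter case $\|y^j_0-u\|\le2^{1-j}\gamma E_{j-1}$. Summing,

$$\|\nabla f(y_n^{J-1})\|^2\le\frac{R^2}{n^2\gamma^2}+\frac4{n^2}\sum_jE_j^2\le\frac{8S^2}{n^2}.$$

By smoothness, $\|\nabla f(x_K)-\nabla f(y_n^{J-1})\|\le L2^{1-J}\gamma S=LR2^{-J}$. Therefore $\|\nabla f(x_K)\|\le LR2^{-J}+57\lambda T/n$. Substituting $\lambda$ gives (1). $\square$

## B.3 THE HARD FUNCTION

Fix a smooth $\chi:\mathbb R\to[0,\pi/2]$ that equals $0$ on $(-\infty,1/4]$ and $\pi/2$ on $[1/2,\infty)$. The two *gates* are $c_0=\cos\chi$ and $c_1=\sin\chi$.

Fix also a smooth $\omega$ with $0\le\omega'\le1$, equal to the identity on $[0,2]$ and constant on $[3,\infty)$. On $\mathbb R^{d_0}$ put $\Pi(y)=\omega(\|y\|)y/\|y\|$. Then $\|\Pi\|\le3$, the Jacobian $D\Pi$ is symmetric with norm at most $1$, and $\Pi(y)=y$ for $\|y\|\le2$.

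Choose an absolute constant $A\ge1$, independent of $d_0$, such that $|c_b'|\le A$, $|c_b''|\le A$ and $\|D^2\Pi[v,v]\|\le A\|v\|^2$. Since $0\le c_b(t+r)\le c_b(t)+c_b'(t)r+Ar^2/2$ for all $r$, we have

$$(c_b')^2\le2Ac_b.\tag{7}$$

Set $M=1000A$.

**The tree.** *Nodes* are binary words $s$ of length $|s|<m$, and *leaves* are words of length $m$. Each node has a variable $u_s\in[-3,3]$. Put $\Phi_s=0$ at leaves, and at nodes

$$\Phi_s(u)=\tfrac12(1-u_s)^2+\frac1M\big[c_0(u_s)\Phi_{s0}(u)+c_1(u_s)\Phi_{s1}(u)\big].$$

By induction, $0\le\Phi_s\le16$. Let $\Phi=\Phi_\emptyset$, and define amplitudes by $a_\emptyset=1$ and $a_{sb}=a_sc_b(u_s)$. Then $\partial\Phi/\partial u_s=M^{-|s|}G_s$, where

$$G_s=a_s\Big(u_s-1+\frac1M\sum_bc_b'(u_s)\Phi_{sb}\Big).$$

The last term in the parentheses has absolute value at most $32A/M<1/4$. Consequently,

$$|G_s|\le5a_s,\qquad\text{and}\qquad G_s\le-a_s/4\ \text{ if }u_s\le1/2.\tag{8}$$

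**Lemma 4.** *On the box $|u_s|\le3$, we have $0\preceq\nabla^2\Phi\preceq\frac32I$.*

*Proof.* Let dots denote derivatives along a direction $v$. We show by induction from the leaves that $\dot\Phi_s^2\le52\ddot\Phi_s$. At leaves this is trivial.

At a node, put $W=M^{-1}\sum_bc_b\ddot\Phi_{sb}\ge0$. Then

$$\ddot\Phi_s=v_s^2+W+\frac1M\sum_b\big(c_b''\Phi_{sb}v_s^2+2c_b'v_s\dot\Phi_{sb}\big).$$

By (7) and the induction hypothesis,

$$|2c_b'v_s\dot\Phi_{sb}|\le2|v_s|\big(104Ac_b\ddot\Phi_{sb}\big)^{1/2}\le\tfrac12c_b\ddot\Phi_{sb}+208Av_s^2.$$

So $|\ddot\Phi_s-v_s^2-W|\le W/2+448Av_s^2/M$, which gives

$$\tfrac12(v_s^2+W)\le\ddot\Phi_s\le\tfrac32(v_s^2+W).\tag{9}$$

For the first derivative,

$$|\dot\Phi_s|\le5|v_s|+\frac1M\sum_bc_b\big(52\ddot\Phi_{sb}\big)^{1/2}\le5|v_s|+\sqrt{104W/M}\le5|v_s|+\sqrt W.$$

Hence $\dot\Phi_s^2\le26(v_s^2+W)\le52\ddot\Phi_s$. This closes the induction and shows that $\ddot\Phi\ge0$.

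Finally, (9) gives $\ddot\Phi_s\le\frac32v_s^2+\ddot\Phi_{s0}+\ddot\Phi_{s1}$, so $\ddot\Phi\le\frac32\|v\|^2$. $\square$

**Embedding.** Give each node a block $x_s\in\mathbb R^{d_0}$ and a unit vector $e_s\in\mathbb R^{d_0}$. With $\psi(y)=5A(\|y\|-1)_+^2$, define

$$y_s=M^{|s|}x_s,\qquad u_s=\langle e_s,\Pi(y_s)\rangle,\qquad F(x)=\Phi(u)+\sum_sM^{-|s|}\psi(y_s).$$

The gradient of $F$ has blocks

$$\nabla_sF=G_s\,D\Pi(y_s)e_s+\nabla\psi(y_s).\tag{10}$$

**Lemma 5.** *The function $F$ is convex and $M^{2m}$-smooth, and it has a minimizer of norm at most $2$. At every point,*

$$\|\nabla F\|^2\ge\frac3{64}\sum_sa_{s0}^2.$$

*Proof.* The function $F$ is $C^1$. Along any line it is piecewise $C^2$, with second derivative

$$\nabla^2\Phi[\dot u,\dot u]+\sum_sM^{-|s|}\Big(G_s\big\langle e_s,D^2\Pi[\dot y_s,\dot y_s]\big\rangle+\nabla^2\psi[\dot y_s,\dot y_s]\Big).$$

The term with $D^2\Pi$ vanishes for $\|y_s\|\le2$. Elsewhere it is at most $5A\|\dot y_s\|^2$ in absolute value, and there $\nabla^2\psi\succeq5AI$. Also $0\preceq\nabla^2\psi\preceq10AI$ wherever it exists. By Lemma 4, the second derivative thus lies between $0$ and $17A\|\dot y\|^2\le M^{2m}\|\dot x\|^2$.

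Take $x_s=M^{-|s|}e_s$ at the nodes $\emptyset,1,11,\dots$, and $x_s=0$ elsewhere. This point has norm at most $2$ and $F=0$, so it minimizes $F\ge0$.

For the gradient bound, note that $a_{s0}\le a_s$, and that $a_{s0}=0$ if $u_s\ge1/2$. So it suffices to show $\|\nabla_sF\|^2\ge\frac3{64}a_s^2$ when $u_s<1/2$. There are three cases.

- If $\|y_s\|\le1$, then $\|\nabla_sF\|=|G_s|\ge a_s/4$.
- If $\|y_s\|\ge2$, then $\|\nabla_sF\|\ge10A-5\ge1$.
- Otherwise $\nabla_sF=-|G_s|e_s+t\,y_s/\|y_s\|$ with $t\ge0$ and $\langle e_s,y_s/\|y_s\|\rangle\le1/2$. Hence $\|\nabla_sF\|^2\ge G_s^2-|G_s|t+t^2\ge\frac34G_s^2$, and (8) applies. $\square$

**The counter.** A *dyadic interval of level $i\ge0$* has the form $[r2^{-i},(r+1)2^{-i})$ with $r$ an integer. Assign to each word a dyadic interval $I_s=[t_s^-,t_s^+)$ as follows:

- $I_\emptyset=[0,1)$;
- $I_{s0}$ is the left half of $I_s$;
- $I_{s1}$ is the longest dyadic interval with left endpoint $t_s^+$.

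Write $\mathrm{lev}(s)$ for the level of $I_s$. Define

$$\mathrm{prog}(x)=\max\big(\{0\}\cup\{t_s^+:u_s>1/4\}\big).$$

Call a node $s$ *ahead* at $x$ if $t_s^+>\mathrm{prog}(x)$.

**Lemma 6.** *At every $x$ the following hold.*

*(a) If $a_s>0$, then $t_s^-\le\mathrm{prog}(x)$.*

*(b) For each level $i$, the sum of $G_s^2$ over the nodes of level $i$ that are ahead is at most $25$.*

*(c) $\|\nabla F(x)\|^2\ge(m-\mathrm{prog}(x))/64$.*

*Proof.* (a) If $s$ contains no $1$, then $t_s^-=0$. Otherwise write $s=s'10\cdots0$. Then $t_s^-=t_{s'}^+$, and $a_s>0$ forces $c_1(u_{s'})>0$, that is, $u_{s'}>1/4$.

For (b) and (c) we use $c_0^2+c_1^2=1$. It implies that there is a random leaf which has prefix $s$ with probability $a_s^2$.

(b) By (a), a node that is ahead and has $a_s>0$ satisfies $\mathrm{prog}(x)\in I_s$. Only one interval of level $i$ contains $\mathrm{prog}(x)$. No interval occurs twice along a path, because the pair $(t_s^-,\mathrm{lev}(s))$ increases lexicographically. So the random leaf has at most one such prefix, and the corresponding values $a_s^2$ sum to at most $1$. Now use (8).

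(c) Consider a leaf $s$ with $Z$ zeros. Each letter $0$ raises the level by one, and no letter $1$ raises it. We count the letters $1$ according to the interval at which they are read.

- *Level $0$.* Such a letter raises $t^-$ by one, so there are at most $t_s^-$ of them.
- *A left half of positive level.* By the maximality in the rule for $I_{s1}$, this interval was entered by a letter $0$. So there are at most $Z$ of them.
- *A right half of positive level.* Such a letter lowers the level, so there are at most $Z$ of them.

Thus $m\le t_s^-+3Z$. By (a), the random leaf has at least $(m-\mathrm{prog}(x))/3$ zeros. Its expected number of zeros is $\sum_sa_{s0}^2$, so Lemma 5 finishes the proof. $\square$

## B.4 PROOF OF THEOREM 2

We use two known devices. Bernoulli masking of gradient coordinates comes from Arjevani et al. (2023) and, for heavy tails, Zhang et al. (2020). Random directions and the squashing map $\Pi$ follow Woodworth & Srebro (2016) and Carmon et al. (2020).

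**The oracle.** Fix an integer $h\in[1,m]$ and a number $\mu>0$. The *class* of a node is $\max\{0,\mathrm{lev}(s)-h+1\}$. The seed consists of independent coins $\xi_i\sim\mathrm{Bernoulli}(\mu_i)$, one for each class, where $\mu_i=\min\{1,(3/2)^i\mu\}$.

At $x$, the oracle returns (10) with $G_s$ replaced by

$$\widehat G_s=\begin{cases}G_s\,\xi_i/\mu_i&\text{if $s$ is ahead at $x$ and has class $i$},\\ G_s&\text{otherwise}.\end{cases}$$

This oracle is unbiased. By Lemma 6(b), its error $\zeta$ satisfies $\|\zeta\|^2\le25h\sum_i(\xi_i/\mu_i-1)^2$. We have $\mathbb E|\xi_i/\mu_i-1|^\alpha\le2\mu_i^{1-\alpha}$, and this expectation is zero when $\mu_i=1$. Since $\alpha/2\le1$,

$$\mathbb E\|\zeta\|^\alpha\le2(5\sqrt h)^\alpha\mu^{1-\alpha}\sum_{i\ge0}(2/3)^{i(\alpha-1)}=\big(C_\alpha\sqrt h\,\mu^{-1/q}\big)^\alpha,\tag{11}$$

where $C_\alpha$ depends only on $\alpha$.

**Directions cannot be guessed.** Draw the vectors $e_s$ independently and uniformly from the unit sphere. Consider any randomized method with queries $x^0,\dots,x^{N-1}$ and output $x^N$. Let $k_s$ be the first round with $\widehat G_s\ne0$, or $N$ if there is none. We claim that, for $d_0>N+1$,

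$$\mathbb P\{u_s(x^k)>1/4\text{ for some }k\le k_s\}\le144(N+1)/d_0.\tag{12}$$

Condition on the method's seed, all coins, and all other directions. Consider the run in which the term $\widehat G_sD\Pi(y_s)e_s$ is deleted from every reply. It has the same points $x^0,\dots,x^{k_s}$ as the true run. In this run, $e_s$ enters only through its inner products with the adaptively chosen vectors $\Pi(y_s^k)$.

By Gram–Schmidt, choose orthonormal $b_0,\dots,b_N$ such that $\Pi(y_s^k)\in\mathrm{span}(b_0,\dots,b_k)$ and $b_k$ is determined by $(\langle e_s,b_i\rangle)_{i<k}$. Given these earlier inner products, the remaining component of $e_s$ is uniform on a sphere in the orthogonal complement. Hence $(\langle e_s,b_i\rangle)_{i\le N}$ is distributed as $N+1$ coordinates of a uniform unit vector, and its expected squared norm is $(N+1)/d_0$. Since $\|\Pi\|\le3$, Markov's inequality gives (12).

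Choose $d_0$ so large that, with probability at least $1-\delta/4$, the event in (12) occurs for no node. Call this good event $\mathcal G$.

**Progress is slow.** Let $\Delta_k$ be the largest length $|I_s|$ among nodes whose class coin equals $1$ in round $k$, or $0$ if there is no such node. It depends only on the coins.

If $\widehat G_s\ne0$ in round $k$, then $t_s^+\le\mathrm{prog}(x^k)+\Delta_k$. This is immediate if $s$ is not ahead. If $s$ is ahead, its coin equals $1$ and $a_s>0$, so Lemma 6(a) applies.

On $\mathcal G$, the inequality $u_s(x^k)>1/4$ implies $k_s<k$. By induction on $k$,

$$\mathrm{prog}(x^N)\le\sum_{k<N}\Delta_k\qquad\text{on }\mathcal G.\tag{13}$$

**Scaling.** We may assume $\sigma>0$ and $x_0=0$. Set

$$m=\Big\lfloor\frac{\ln(LR/(24\varepsilon))}{2\ln M}\Big\rfloor,\qquad\eta=\frac{12\varepsilon}{\sqrt m},\qquad\mu=\Big(\frac{C_\alpha\eta\sqrt h}{\sigma}\Big)^q,\qquad f(x)=\frac{\eta R}2F\Big(\frac{2x}R\Big),$$

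and scale the oracle accordingly. Then $m\ge2$ and $m=\Theta(\Lambda)$. By Lemma 5 and (11), Assumptions 1–4 hold.

If $\mathcal G$ holds and $\sum_k\Delta_k<m/2$, then (13) and Lemma 6(c) show that the output has gradient norm at least $\eta\sqrt{m/128}>\varepsilon$.

**Proof of (2).** Take $h=1$, and suppose $N\le m/(32\mu)$. Then $\mathbb E\Delta_k\le\sum_i2^{-i}\mu_i\le4\mu$. By Markov's inequality, $\sum_k\Delta_k<m/2$ with probability at least $3/4$.

The method therefore fails with probability at least $3/4-\delta/4>\delta$. By averaging, the same holds for some fixed choice of the directions. Hence a successful method needs

$$N>\frac m{32\mu}=\frac{m^{1+q/2}}{32}\Big(\frac{\sigma}{12C_\alpha\varepsilon}\Big)^q.$$

**Proof of (3).** For $\ell\le m$, (3) follows from (2). For $\ell>m$, take $h=\min\{m,\,1+\lceil\log_2(\ell/m)\rceil\}$. If $\sigma\ge24C_\alpha\varepsilon$, then $\mu\le1/2$. Suppose $N\le\ell/(32\mu)$.

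The coin of class $0$ equals $0$ in all rounds with probability $(1-\mu)^N\ge e^{-\ell/16}$. The other coins are independent of it. If $h=m$, there are no other classes. Otherwise, their expected contribution to $\sum_k\Delta_k$ is at most

$$N\sum_{i\ge1}2^{1-h-i}\mu_i\le3N\mu\,2^{1-h}\le3m/32.$$

So the method fails with probability at least $\frac{13}{16}e^{-\ell/16}-\delta/4$, which exceeds $\delta$ because $\ell>2$. Hence a successful method needs

$$N>\frac\ell{32}\Big(\frac mh\Big)^{q/2}\Big(\frac{\sigma}{12C_\alpha\varepsilon}\Big)^q.$$

Finally, $m/h=\Omega\big(1+\Lambda/\ln(2+\ell/\Lambda)\big)$. $\square$

## B.5 PROOF OF THEOREM 3

The subroutine combines the accelerated method of Lan (2012) with the majority rule of Nemirovsky & Yudin (1983). Shrinking balls appear in Ghadimi & Lan (2013), and proximal steps with majority selection in Davis et al. (2021). The sharp logarithmic factor comes from Lemma 3(b) and from the way we allocate failure probabilities.

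**Lemma 7** (Halving the distance). *Let $z^*$ minimize $\phi=f+\|\cdot-c\|^2/(2\tau)$, where $L\tau\ge1/2$. Given a ball $\mathcal B$ of radius $D$ and $\beta\le1/2$, there is a procedure that makes*

$$\mathcal O\big((\sqrt{L\tau}+(\sigma\tau/D)^q)\ln(1/\beta)\big)$$

*calls and always returns a point of $\mathcal B$. If $z^*\in\mathcal B$, this point is within $D/2$ of $z^*$ with probability at least $1-\beta$.*

*Proof.* The function $\phi$ is $3L$-smooth. For a run of length $n$, put

$$\gamma=\min\Big\{\frac1{12L},\frac{D}{\sigma n^{1+1/\alpha}}\Big\},\qquad a_t=\gamma t,\qquad A_t=\sum_{i\le t}a_i.$$

Start with $v_0=z_0$ at the center of $\mathcal B$, and iterate

$$w_t=\frac{A_{t-1}v_{t-1}+a_tz_{t-1}}{A_t},\qquad z_t=\mathrm{Proj}_{\mathcal B}(z_{t-1}-a_tg_t),\qquad v_t=\frac{A_{t-1}v_{t-1}+a_tz_t}{A_t}.$$

Here $g_t=\nabla\phi(w_t)+\zeta_t$ is a stochastic gradient. Since $3La_t^2/A_t\le1/2$, smoothness and convexity give

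$$A_t\phi(v_t)\le A_{t-1}\phi(v_{t-1})+a_t\phi(z^*)+a_t\langle g_t-\zeta_t,z_t-z^*\rangle+\tfrac14\|z_t-z_{t-1}\|^2.$$

If $z^*\in\mathcal B$, the projection satisfies

$$2a_t\langle g_t,z_t-z^*\rangle\le\|z_{t-1}-z^*\|^2-\|z_t-z^*\|^2-\|z_t-z_{t-1}\|^2.$$

Summing over $t$ and using Young's inequality,

$$A_n(\phi(v_n)-\phi(z^*))\le\frac{D^2}2+\sum_ta_t\langle\zeta_t,z^*-z_{t-1}\rangle+\sum_ta_t^2\|\zeta_t\|^2.\tag{14}$$

We have $\sum_t(a_t\sigma)^\alpha\le D^\alpha$. By von Bahr–Esseen, the first sum in (14) has $\alpha$-th absolute moment at most $2(2D^2)^\alpha$. By subadditivity, the second has $(\alpha/2)$-th moment at most $D^\alpha$. So the right side is $\mathcal O(D^2)$ with probability at least $3/4$.

Since $\phi$ is $1/\tau$-strongly convex and $A_n\ge\gamma n^2/2$, on this event

$$\|v_n-z^*\|^2=\mathcal O\big(L\tau D^2/n^2+\sigma\tau Dn^{-1/q}\big).$$

This is at most $(D/6)^2$ for some $n=\mathcal O(\sqrt{L\tau}+(\sigma\tau/D)^q)$.

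Make $\mathcal O(\ln(1/\beta))$ independent runs. Return an output that is within $D/3$ of more than half of the outputs, or any output if none qualifies. By Hoeffding's inequality, with probability at least $1-\beta$ more than half of the outputs are within $D/6$ of $z^*$. In that case some output qualifies, and every qualifying output is within $D/2$ of $z^*$. $\square$

**The method.** Let $\tau_j=2^{2-j}R/\varepsilon$ for $j\ge1$, and let $J=\Theta(\Lambda)$ be the first index with $L\tau_J\le1$. Define

$$D_{j,i}=2^{-i}\varepsilon\tau_j,\qquad i_j=3+\min\{j,\lceil\log_4J\rceil\},\qquad r_i=\min\{1,4^{-i}\},\qquad\beta_{j,i}=\frac{8^{i-i_j}}{100}e^{-1350\,\ell r_i}.$$

Set $c_0=x_0$. Stage $j$ approximates the proximal point $z_j=c_{j-1}-\tau_j\nabla f(z_j)$, starting from $c_{j-1}$. For $i=5-3j,\dots,i_j$, it applies Lemma 7 with failure probability $\beta_{j,i}$ to the ball of radius $D_{j,i-1}$ about the current point. The final point of the stage is $c_j$, and the output of the method is $c_J$.

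**Error bound.** The first ball of stage $j$ has radius $4^{j-1}R$, and the stage moves by at most twice this amount. By induction, $\|c_{j-1}-x^*\|\le4^{j-1}R$ always holds. Lemma 3(b) with $u=x^*$ gives $\|c_{j-1}-z_j\|\le\|c_{j-1}-x^*\|$. So the first ball always contains $z_j$.

Let $B_{j,i}$ indicate that the ball of call $(j,i)$ contains $z_j$ but the returned point is farther than $D_{j,i}$ from $z_j$. If no such failure occurs in stage $j$, then $\|c_j-z_j\|\le D_{j,i_j}$. If the first one occurs at $i$, then $\|c_j-z_j\|\le3D_{j,i-1}=6D_{j,i}$. Since $\sum_j4^{-i_j}\le1/48$,

$$\sum_j\frac{\|c_j-z_j\|^2}{\tau_j^2}\le\varepsilon^2Y,\qquad Y=\frac1{48}+36W,\qquad W=\sum_{j,i}4^{-i}B_{j,i}.$$

Apply Lemma 3(b) with $u=x^*$ for $j=1$ and with $u=z_{j-1}$ afterwards. Together with $L\tau_J\le1$, this yields

$$\|\nabla f(c_J)\|\le\varepsilon\big(\sqrt{1/4+4Y}+\sqrt Y\big).$$

The right side is concave and increasing in $W$, and it is at most $\varepsilon$ when $W\le1/864$.

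We have $\mathbb EW\le\sum_{j,i}4^{-i}8^{i-i_j}/100\le1/2400$. Jensen's inequality then gives $\mathbb E\|\nabla f(c_J)\|\le\varepsilon$.

For the tail bound, put $\kappa=1350\,\ell$. Then

$$\mathbb E[e^{\kappa r_iB_{j,i}}\mid\text{past}]\le1+\beta_{j,i}\kappa r_ie^{\kappa r_i}\le\exp\big(\kappa4^{-i}8^{i-i_j}/100\big).$$

Hence $\sum_{j,i}r_iB_{j,i}>1/864$ has probability at most $e^{\kappa/2400-\kappa/864}=\delta$. Outside this event no call with $i\le0$ fails, so $W=\sum_{j,i}r_iB_{j,i}\le1/864$.

**Number of calls.** Call $(j,i)$ uses

$$\mathcal O\Big(\big(\sqrt{L\tau_j}+(2^i\sigma/\varepsilon)^q\big)\,(1+i_j-i+\ell r_i)\Big)$$

stochastic gradients. Stage $j$ has $\mathcal O(j)$ such calls. So the terms with $\sqrt{L\tau_j}$ sum to $\sum_j\sqrt{L\tau_j}\,\mathcal O(j^2+j\ell)=\mathcal O(\ell\sqrt{LR/\varepsilon})$.

Since $2^{i_j}\le16\sqrt J$, the remaining terms of one stage sum to $(\sigma/\varepsilon)^q$ times

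$$\mathcal O\Big(J^{q/2}+\ell\sum_{i=0}^{i_j}2^{(q-2)i}\Big)=\mathcal O\big(J^{q/2}+\nu\ell J^{q/2-1}\big).$$

Multiplying by $J$ completes the proof. $\square$

**Monotone equations (Remark 2).** Replace $\nabla f$ by a monotone $L$-Lipschitz operator that has a zero within distance $R$ of $x_0$. The lower bound is inherited, and the proof of Lemma 3(b) uses only monotonicity.

In Lemma 7, run projected stochastic extragradient on the regularized operator, with $\gamma=\min\{1/(6L),D/(\sigma n^{1/\alpha})\}$. Let $w_t$ be its extrapolation points, and let $\zeta_t,\zeta_t'$ be the two oracle errors of step $t$. The basic extragradient inequality (Juditsky et al., 2011) and strong monotonicity give

$$\frac{2\gamma}\tau\sum_t\|w_t-z^*\|^2\le D^2+2\gamma\sum_t\langle\zeta_t',z^*-w_t\rangle+3\gamma^2\sum_t\big(\|\zeta_t\|^2+\|\zeta_t'\|^2\big).$$

As in (14), the right side is $\mathcal O(D^2)$ with probability at least $3/4$. Averaging the points $w_t$ therefore gives Lemma 7 with $L\tau$ in place of $\sqrt{L\tau}$. Theorem 3 follows with $LR/\varepsilon$ in place of $\sqrt{LR/\varepsilon}$ and with the same noise term.
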